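# The worst band for Patil's approximants in the Hardy space $H^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A stable linear system is to be identified from its frequency response on a subset of the unit circle of prescribed measure. We ask which shape of this band is least favourable to Patil's approximants. For each value of the parameter, each noise level and each class defined by a nonincreasing weight on the Taylor coefficients, an arc maximizes the worst-case $H^2$ error. For exact polynomial data, with the approximants truncated to the same degree, it maximizes every unitarily invariant norm of the error operator. The second result comes from a subordination principle for finite Toeplitz matrices. This principle also shows that, for signals limited to a time interval, the concentration eigenvalues of any band of finite measure are majorized by those of an interval of that measure.*

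## 1. Introduction

A function $f$ in the Hardy space $H^2$ of the disc $\mathbb D$ is determined by its values on any set $E\subset\mathbb T$ of positive measure. Patil [9] made this effective in 1972. From the data on $E$ he built functions $g_\lambda$, of Carleman's type, which tend to $f$ in norm as $\lambda\to\infty$. The same functions solve the extremal problem of Alpay, Baratchart and Leblond [1], where $E$ is the band of frequencies on which a transfer function has been measured.

Finer results concern intervals, where explicit computation is possible. Gomari Buanani [8] used residues to study the size of $g_\lambda(x)$ outside a real interval. Baratchart, Grimm, Leblond and Partington [2] diagonalized the Toeplitz operator of an arc and obtained sharp rates of convergence.

This suggests a question that we have not seen raised: *among all bands of the same measure, how good is an interval?*

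We show that, for errors measured in $H^2$, it is the worst one.

- An arc maximizes the worst-case error over every class given by a nonincreasing coefficient weight, for every $\lambda$ and every noise level (Theorem 3). For Sobolev classes and exact data, this gives the sharp asymptotic bound over all measurable bands, with its constant (Example 1).
- For exact polynomial data and truncated approximants, an arc maximizes every unitarily invariant norm of the error operator. In particular it maximizes the mean square error (Theorem 4).

Theorem 3 needs only classical tools. The main new tool, used for Theorem 4, is Theorem 2: composition with an analytic self-map of $\mathbb D$ fixing $0$ acts on $N\times N$ Toeplitz matrices through a completely positive map that preserves both the identity and the trace. Such a composition therefore increases no unitarily invariant norm. Two cases are classical. The operator norm follows from the Carathéodory–Fejér theorem, and the Hilbert–Schmidt norm from Rogosinski's inequalities [10].

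Theorem 2 also compares the whole spectrum of a concentration operator with the prolate spectrum of Slepian [11] (Corollaries 2 and 3). The comparison of the *largest* eigenvalues on the line was conjectured by Donoho and Stark, who proved it for time–bandwidth products up to $0.8$ [6]. We recall, without having verified it, a recent announcement of a full proof by Abreu and Speckbacher, and we claim no priority for that case or for its analogue on the circle. A related extremal property of arcs in the uniform norm is the Remez inequality of Tikhonov and Yuditskii [13]. We know of no earlier comparison of all the partial sums of the eigenvalues.

Section 2 transfers Toeplitz operators and matrices from an arc to an arbitrary band. Section 3 contains the extremal theorems, and Section 4 gives examples.

**Notations.**

1. $m$ is normalized Lebesgue measure on $\mathbb T$. The norms of $L^2(m)$ and $L^2(E,m)$ are $\|\cdot\|$ and $\|\cdot\|_E$.
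2. Throughout, $0<\rho<1$, $m(E)=\rho$ and $I=\{e^{it}:|t|<\pi\rho\}$. Sets are identified modulo null sets.
3. $\mathcal P_N$ is the space of polynomials of degree less than $N$. The orthogonal projections onto $H^2$ and $\mathcal P_N$ are $P_+$ and $P_N$.
4. $T_uf=P_+(uf)$ and $T_E=T_{\chi_E}$. For a harmonic function $u=\sum_{k\ge0}c_kz^k+\sum_{k>0}c_{-k}\bar z^k$, the matrix $T_N(u)=(c_{j-k})_{0\le j,k<N}$ acts on $\mathcal P_N$. Functions on $\mathbb T$ are identified with their Poisson integrals.
5. $\sigma(Y)=(\sigma_1\ge\sigma_2\ge\cdots)$ lists the singular values of $Y$. For nonincreasing nonnegative sequences, $x\prec_w y$ means that $\sum_{j\le k}x_j\le\sum_{j\le k}y_j$ for all $k$.

## 2. Transfer from an arc

We first recall the approximants. For $\lambda>0$ and $g\in L^2(E)$, put $s=\frac12\log(1+\lambda)$ and
$$
\Omega_E(z)=\int_E\frac{\zeta+z}{\zeta-z}\,dm(\zeta),\qquad h_E=e^{-s\Omega_E},\qquad g_\lambda=\lambda\,h_E\,P_+(\bar h_E\chi_Eg).
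$$

**Theorem 1** (Patil [9]). *If $f\in H^2$ and $g=f|_E$, then $\|g_\lambda-f\|\to0$ as $\lambda\to\infty$.*

On the circle $|h_E|^{-2}=1+\lambda\chi_E$, so $\mathrm{Id}+\lambda T_E=T_{1/h_E}^*T_{1/h_E}$. Hence
$$
R_E:=(\mathrm{Id}+\lambda T_E)^{-1}=T_{h_E}T_{h_E}^*,\qquad g_\lambda=\lambda R_EP_+(\chi_Eg). \tag{1}
$$
For exact data $g=f|_E$, the error is $f-g_\lambda=R_Ef$.

**Proposition 1.** *There is an inner function $\theta$ with $\theta(0)=0$ such that $\Omega_E=\Omega_I\circ\theta$ and $h_E=h_I\circ\theta$ in $\mathbb D$, and $\chi_E=\chi_I\circ\theta$ a.e. on $\mathbb T$. If $\theta$ is a rotation, then $E$ is an arc.*

**Proof.** The function $\Omega_I$ maps $\mathbb D$ conformally onto the strip $0<\operatorname{Re}z<1$. It sends $I$ to the right edge and the complementary open arc to the left edge. The function $\Omega_E$ maps $\mathbb D$ into this strip, and $\Omega_E(0)=\rho=\Omega_I(0)$. Almost everywhere it has finite boundary values with real part $\chi_E$. So $\theta=\Omega_I^{-1}\circ\Omega_E$ has the stated properties. ∎

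### 2.1 Toeplitz operators

Let $\theta$ be inner with $\theta(0)=0$. The space $K=H^2\ominus\theta H^2$ contains the constants. Each $f\in H^2$ has a unique orthogonal expansion $f=\sum_{k\ge0}\theta^kv_k$ with $v_k\in K$. Set
$$
\tilde f(\alpha)=\sum_{k\ge0}\alpha^kv_k .
$$
The map $f\mapsto\tilde f$ is unitary onto the $K$-valued Hardy space. We write $f_j\in H^2$ for the components of $\tilde f$ in a fixed orthonormal basis of $K$, and $Q_n$ for the projection onto $H^2\ominus\theta^nH^2$.

**Proposition 2.**

*(a) For bounded Borel $u$ on $\mathbb T$ and $f,\varphi\in H^2$,*
$$
\int(u\circ\theta)\,f\bar\varphi\,dm=\int u\,\langle\tilde f,\tilde\varphi\rangle_K\,dm .
$$
*In particular $(T_{u\circ\theta}f)_j=T_uf_j$.*

*(b) $P_n\le Q_n$, and $\|Q_nf\|^2=\sum_j\|P_nf_j\|^2$.*

*(c) Let $u\in H^2$, $u'(0)\ne0$ and $N\ge2$. If $T_N(u\circ\theta)$ and $T_N(u)$ have the same Hilbert–Schmidt norm, then $\theta$ is a rotation.*

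**Proof.** (a) Multiplication by $\theta$ corresponds to multiplication by $\alpha$. This proves the formula for $u=\alpha^k$ with $k\ge0$, and conjugation gives $k<0$. Thus the two sides integrate $u$ against finite measures with the same Fourier coefficients.

(b) We have $\theta^nH^2\subset z^nH^2$ and $Q_nf=\sum_{k<n}\theta^kv_k$.

(c) Since the constants lie in $K$,
$$
\|P_n(u\circ\theta)\|\le\|Q_n(u\circ\theta)\|=\|P_nu\|.
$$
Also $\|T_N(u)\|_{HS}^2=\sum_{n=1}^N\|P_nu\|^2$, and likewise for $u\circ\theta$. So equality holds above for $n=2$, which means $|\theta'(0)|=1$. Schwarz's lemma concludes. ∎

**Remark.** These two propositions are classical in substance. The first underlies the theorem of Stein and Weiss [12] on the conjugate function of $\chi_E$. For (a) see Cowen [5]. The inequality used in (c) is Rogosinski's [10].

### 2.2 Toeplitz matrices

By Proposition 2, $T_N(u\circ\theta)$ is a compression of a direct sum of copies of $T_N(u)$. This controls the largest singular value. It does not give the comparison of sums that we need, since the direct sum repeats that value. The next theorem overcomes this.

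**Theorem 2.** *Let $\theta:\mathbb D\to\mathbb D$ be analytic with $\theta(0)=0$, and let $N\ge1$. There are finitely many operators $V_l$ on $\mathcal P_N$ such that*
$$
\sum_lV_l^*V_l=\sum_lV_lV_l^*=\mathrm{Id},
$$
*and such that, for every harmonic function $u$ in $\mathbb D$,*
$$
T_N(u\circ\theta)=\sum_lV_l^*\,T_N(u)\,V_l . \tag{2}
$$

**Proof.** Since $\theta^k=O(z^k)$, formula (2) involves only the coefficients $c_k$ of $u$ with $|k|<N$ and the first $N$ Taylor coefficients of $\theta$. Some finite Blaschke product has these same $N$ coefficients [7, proof of Theorem I.2.1]. We may therefore assume that $u$ is a trigonometric polynomial and that $\theta$ is a Blaschke product of degree $d\ge1$. Then $\dim K=d$.

*Step 1: Clark's unitary operators* [4]. Let $e\in K$ be the constant function $1$. If $v\in K$, then $zv$ lies in $H^2\ominus z\theta H^2=K\oplus\mathbb C\theta$. Write
$$
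zv=Av+\langle zv,\theta\rangle\theta,\qquad Av\in K.
$$
The function $Av$ vanishes at $0$, so $Av\perp e$. For $\alpha\in\mathbb T$, the operator
$$
U_\alpha v=Av+\alpha\langle zv,\theta\rangle e
$$
is therefore unitary on $K$. Let $ee^*$ be the projection onto $\mathbb Ce$. Then $U_\alpha=(\mathrm{Id}+(\alpha-1)ee^*)U_1$, whence
$$
U_\alpha U_\beta^*=\mathrm{Id}+(\alpha\bar\beta-1)\,ee^*\qquad(\alpha,\beta\in\mathbb T). \tag{3}
$$
By construction $\widetilde{zf}(\alpha)=U_\alpha\tilde f(\alpha)$, so $z^j$ corresponds to $U_\alpha^je$. Proposition 2(a) gives
$$
\langle T_N(u\circ\theta)z^j,z^k\rangle=\int u(\alpha)\,\langle U_\alpha^je,U_\alpha^ke\rangle\,dm(\alpha). \tag{4}
$$

*Step 2: passage to exterior powers.* Give $\wedge^rK$ its usual inner product, and let $L_v$ denote left exterior multiplication by $v\in K$. On the space
$$
\mathcal H=\bigoplus_{r=0}^{d-1}\operatorname{Hom}(\wedge^rK,\wedge^{r+1}K)
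$$
use the inner product
$$
\langle X,Y\rangle=\sum_{r=0}^{d-1}\gamma_r\operatorname{tr}(Y_r^*X_r),\qquad\gamma_r=\int_0^1t^r(1-t)^{d-1-r}\,dt .
$$
For $0\le j<N$, define $X_j(\alpha)\in\mathcal H$ by its components
$$
X_j(\alpha)_r=L_{U_\alpha^je}\,(\wedge^rU_\alpha)^N=(\wedge^{r+1}U_\alpha)^j\,L_e\,(\wedge^rU_\alpha)^{N-j}.
$$

The part of $U_\alpha$ that depends on $\alpha$ has range in $\mathbb Ce$, and $e\wedge e=0$. Consequently each $\wedge^rU_\alpha$ has degree at most one in $\alpha$, and $L_e(\wedge^rU_\alpha)$ does not depend on $\alpha$. Since $N-j\ge1$, the second expression shows that **$X_j$ is a polynomial in $\alpha$ of degree less than $N$.**

*Step 3: two identities.* Fix $\alpha,\beta\in\mathbb T$ and put $W=U_\alpha^N(U_\beta^*)^N$. Let $b_1,\dots,b_d$ be an orthonormal eigenbasis of this unitary operator, with eigenvalues $\xi_1,\dots,\xi_d$. Let $x_i$ and $y_i$ be the coordinates of $x=U_\alpha^je$ and $y=U_\beta^ke$ in this basis. By cyclicity of the trace, computed in the wedge products of the $b_i$,
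$$
\operatorname{tr}\big(X_k(\beta)_r^*X_j(\alpha)_r\big)=\operatorname{tr}\big(L_y^*L_x(\wedge^rW)\big)=\sum_{|J|=r}\Big(\prod_{n\in J}\xi_n\Big)\sum_{i\notin J}x_i\bar y_i .
$$
Multiplying by $\gamma_r$ and summing over $r$, we get
$$
\langle X_j(\alpha),X_k(\beta)\rangle=\sum_{i=1}^dx_i\bar y_i\int_0^1\prod_{n\ne i}(1-t+t\xi_n)\,dt . \tag{5}
$$

If $\alpha=\beta$, all the $\xi_n$ equal $1$. This gives the first identity:
$$
\langle X_j(\alpha),X_k(\alpha)\rangle=\langle U_\alpha^je,U_\alpha^ke\rangle . \tag{6}
$$

Now let $\alpha\ne\beta$ and $k=j$. Then $x_i\bar y_i$ is the $i$-th diagonal entry of $U_\alpha^j\,ee^*(U_\beta^*)^j$. By (3), the sum of these operators telescopes:
$$
(\alpha\bar\beta-1)\sum_{j<N}U_\alpha^j\,ee^*(U_\beta^*)^j=W-\mathrm{Id}.
$$
Hence (5) yields
$$
\begin{aligned}
(\alpha\bar\beta-1)\sum_{j<N}\langle X_j(\alpha),X_j(\beta)\rangle
&=\int_0^1\sum_i(\xi_i-1)\prod_{n\ne i}(1-t+t\xi_n)\,dt\\
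&=\int_0^1\frac{d}{dt}\prod_n(1-t+t\xi_n)\,dt=\det W-1 .
\end{aligned}
$$
By (3) again, $\det W=(\alpha\bar\beta)^N$. We obtain the second identity, which extends to $\alpha=\beta$ by continuity:
$$
\sum_{j<N}\langle X_j(\alpha),X_j(\beta)\rangle=\sum_{n<N}\alpha^n\bar\beta^n . \tag{7}
$$

*Step 4: conclusion.* Take an orthonormal basis $(Z_l)$ of $\mathcal H$. Let $V_l$ send $z^j$ to the polynomial $\alpha\mapsto\langle X_j(\alpha),Z_l\rangle$, which belongs to $\mathcal P_N$ by Step 2. Then
$$
\sum_l\langle T_N(u)V_lz^j,V_lz^k\rangle=\int u\,\langle X_j,X_k\rangle\,dm .
$$
Together with (6) and (4), this proves (2). The choice $u=1$ gives $\sum V_l^*V_l=\mathrm{Id}$.

Finally, the integral kernel of $\sum V_lV_l^*$ is
$$
\sum_{l,j}(V_lz^j)(\alpha)\,\overline{(V_lz^j)(\beta)},
$$
which is the left side of (7). The right side of (7) is the kernel of the identity on $\mathcal P_N$. ∎

**Corollary 1.** *Under the same assumptions, $\sigma(T_N(u\circ\theta))\prec_w\sigma(T_N(u))$.*

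**Proof.** The map $\Lambda(Y)=\sum V_l^*YV_l$ and its adjoint $Y\mapsto\sum V_lYV_l^*$ each send $Y$ to a compression of $Y\oplus\dots\oplus Y$. So both contract the operator norm. By duality, $\Lambda$ also contracts the trace norm. It remains to use the formula [3, Chapter IV]
$$
\sum_{j\le k}\sigma_j(Y)=\min\{\|Y_1\|_{\rm tr}+k\|Y_2\|_{\rm op}:\ Y=Y_1+Y_2\}.\qquad∎
$$

## 3. Extremal behavior

In this section $\theta$ is the inner function of Proposition 1.

**Definition.** Let $w_0\ge w_1\ge\dots\ge0$, and let $D$ be the operator on $H^2$ with $Dz^k=w_kz^k$. The class $\mathcal M_w$ is the image under $D$ of the closed unit ball of $H^2$. For $\lambda>0$ and a noise level $\delta\ge0$, the worst-case error of the band $E$ is
$$
\mathcal E(E)=\sup\big\{\|f-g_\lambda\|:\ f\in\mathcal M_w,\ g\in L^2(E),\ \|g-f\|_E\le\delta\big\}.
$$

These classes include the unit balls of $\mathcal P_N$, of the Hardy–Sobolev spaces and of the Hardy spaces of larger discs.

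**Theorem 3.** *For all such $w$, $\lambda$ and $\delta$, we have $\mathcal E(E)\le\mathcal E(I)$. If $\delta=0$ and $w_k$ decreases strictly to $0$, equality holds only when $E$ is an arc.*

**Proof.** By (1),
$$
f-g_\lambda=R_Ef-\lambda R_EP_+\big(\chi_E(g-f)\big).
$$
Pair this with a unit vector $u\in H^2$, and optimize separately over $f$ and $g-f$. This gives
$$
\mathcal E(E)=\sup_{\|u\|=1}\big(\|DR_Eu\|+\delta\lambda\|R_Eu\|_E\big). \tag{8}
$$

Fix $u$ and put $v=R_Eu$. By Proposition 2(a), the components satisfy $v_j=R_Iu_j$, and $\|v\|_E^2=\sum_j\|v_j\|_I^2$. With $w_\infty=\lim w_k$, we have
$$
D^2=w_\infty^2\,\mathrm{Id}+\sum_{n\ge1}(w_{n-1}^2-w_n^2)P_n .
$$
So Proposition 2(b) gives
$$
\sum_j\|Dv_j\|^2-\|Dv\|^2=\sum_{n\ge1}(w_{n-1}^2-w_n^2)\,\|Q_nv-P_nv\|^2\ge0 . \tag{9}
$$

By the Toeplitz–Hausdorff theorem, the set
$$
\mathcal N=\big\{(\|DR_Iq\|^2,\ \|R_Iq\|_I^2):\ q\in H^2,\ \|q\|=1\big\}
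$$
is convex. Since $\sum\|u_j\|^2=1$, its closure contains the point
$$
(x,y)=\Big(\sum_j\|Dv_j\|^2,\ \sum_j\|v_j\|_I^2\Big).
$$
By (9), and by (8) applied to $I$,
$$
\|Dv\|+\delta\lambda\|v\|_E\le\sqrt x+\delta\lambda\sqrt y\le\mathcal E(I).
$$
This proves the inequality.

Suppose now that $\delta=0$, that $w_k$ decreases strictly to $0$, and that equality holds. The operator $DR_E$ is compact, so the supremum in (8) is attained at an eigenvector $u$ of $R_ED^2R_E$. For this $u$, expression (9) vanishes, so $P_nv=Q_nv$ for all $n\ge1$. Hence the Taylor terms of $v$ satisfy
$$
\hat v(n)z^n=(Q_{n+1}-Q_n)v\in\theta^nH^2 .
$$
If $\hat v(n)\ne0$ for some $n\ge1$, then $\theta^n$ divides $z^n$. So $\theta$ is a rotation and $E$ is an arc.

Otherwise $v$ is a nonzero constant, and $D^2v=w_0^2v$. The eigenvalue equation for $u=R_E^{-1}v$ then makes $v$ an eigenvector of $R_E^2$, hence of $T_E$. This forces $P_+\chi_E$, and so $\chi_E$, to be constant, which is impossible. ∎

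The worst case involves only one singular value. We now compare all of them for polynomial data. When $f$ is known to lie in $\mathcal P_N$, it is natural to replace $g_\lambda$ by $P_Ng_\lambda$, which can only reduce the error. For exact data, let
$$
M_E:\mathcal P_N\to\mathcal P_N,\qquad M_Ef=f-P_Ng_\lambda .
$$

**Theorem 4.** *For all $\lambda>0$, $1\le k\le N$ and $q\ge\frac12$,*
$$
\sum_{j\le k}\sigma_j(M_E)^q\le\sum_{j\le k}\sigma_j(M_I)^q .
$$
*In particular, every unitarily invariant norm of $M_E$ is at most that of $M_I$. If $k=N\ge2$ and $q>\frac12$, equality holds only when $E$ is an arc.*

**Proof.** The operator $T_{h_E}^*$ preserves $\mathcal P_N$. So (1) gives
$$
M_E=T_N(h_E)T_N(h_E)^*,\qquad\sigma_j(M_E)=\sigma_j(T_N(h_E))^2 .
$$
By Corollary 1, $\sigma(T_N(h_E))\prec_w\sigma(T_N(h_I))$. The increasing convex function $t^{2q}$ preserves this relation [3, Chapter II], which proves the inequality. The statement on norms follows from the case $q=1$ and Ky Fan's dominance theorem [3, Chapter IV].

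For $q>\frac12$ the function $t^{2q}$ is strictly increasing and strictly convex. Equality of the full sums then forces the two lists of singular values to coincide. In particular $T_N(h_I\circ\theta)$ and $T_N(h_I)$ have the same Hilbert–Schmidt norm. Since $\Omega_I$ is conformal, $h_I'(0)\ne0$, and Proposition 2(c) shows that $\theta$ is a rotation. ∎

**Remarks.**

1. The mean of $\|f-P_Ng_\lambda\|^2$ over the unit sphere of $\mathcal P_N$ is $N^{-1}\sum\sigma_j(M_E)^2$. For $N\ge2$, arcs are its only maximizers.
2. For $f\in\mathcal P_N$, formula (1) gives $\|f-g_\lambda\|^2+\lambda\|f-g_\lambda\|_E^2=\langle M_Ef,f\rangle$. So the case $q=\frac12$ covers the untruncated error in this weighted norm. For the untruncated error in the plain $H^2$ norm, we have compared only the largest singular values.
3. The Cayley transform carries both theorems to the half-plane approximants studied in [8]. The measure $m$ becomes $dx/(\pi(1+x^2))$, and the monomials become the Laguerre basis.

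The operator that measures concentration on the band can be treated in the same way. Its eigenvalues $\nu_j(E)=\sigma_j(T_N(\chi_E))$ lie in $(0,1)$ and have sum $N\rho$.

**Corollary 2.** *We have $\nu(E)\prec_w\nu(I)$. For every convex function $\Phi$ on $(0,1)$,*
$$
\sum_j\Phi(\nu_j(E))\le\sum_j\Phi(\nu_j(I)).
$$
*If $N\ge2$ and $\Phi$ is strictly convex, equality holds only when $E$ is an arc.*

**Proof.** Apply Corollary 1 to $u=\operatorname{Re}\Omega_I$. The total sums are equal, so the inequality for $\Phi$ is Karamata's inequality. If $\Phi$ is strictly convex, equality forces $\nu(E)=\nu(I)$. Since
$$
2\|T_N(\chi_E)\|_{HS}^2=\|T_N(\Omega_E)\|_{HS}^2+N\rho^2,
$$
Proposition 2(c) then applies to $u=\Omega_I$. ∎

There is also a version on the real line with Lebesgue measure. For $\tau>0$, consider the subspace of $L^2(\mathbb R)$ formed by the functions $\int_0^\tau e^{itx}\varphi(t)\,dt$ with $\varphi\in L^2(0,\tau)$. For $B\subset\mathbb R$ of finite measure, let $A_B$ be the compression to this subspace of multiplication by $\chi_B$. It is a positive operator of trace $\tau|B|/2\pi$.

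**Corollary 3.** *If $J$ is an interval with $|J|=|B|$, then $\sigma(A_B)\prec_w\sigma(A_J)$.*

**Proof.** Suppose first that $B$ is bounded, and put $B_N=\{e^{i\tau x/N}:x\in B\}$. For large $N$, the nonzero eigenvalues of $T_N(\chi_{B_N})$ and of $A_B$ are those of the integral operators on $L^2(B)$ with respective kernels
$$
\frac{\tau}{2\pi N}\sum_{j<N}e^{ij\tau(x-y)/N}\qquad\text{and}\qquad\frac1{2\pi}\int_0^\tau e^{it(x-y)}\,dt .
$$
The first kernel tends to the second uniformly on $B\times B$, so each eigenvalue converges. The same holds for $J$, and $J_N$ is an arc with the measure of $B_N$. Apply Corollary 2 and let $N\to\infty$.

For unbounded $B$, approximate by $B'=B\cap[-n,n]$ and use $\|A_B-A_{B'}\|_{\rm tr}=\tau|B\setminus B'|/2\pi$. ∎

## 4. Applications

**Example 1** (Sobolev classes). Let $w_k=(k+1)^{-a}$ with $a>0$, and let $\delta=0$. Then
$$
\max_{m(E)=\rho}\mathcal E(E)\sim\left(\frac{\tan(\pi\rho/2)}{2\pi}\,\log\lambda\right)^{-a}\qquad(\lambda\to\infty).
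$$
Put $\kappa=\pi^{-1}\tan(\pi\rho/2)$. By Theorem 3, it suffices to show that $\mathcal E(I)\sim(\kappa s)^{-a}$. Fix a small $\eta>0$.

*Upper bound.* The minimum of $\operatorname{Re}\Omega_I$ on $|z|=r$ is
$$
\Omega_I(-r)=\frac2\pi\arctan\Big(\frac{1-r}{1+r}\tan\frac{\pi\rho}2\Big)\sim\kappa\log\frac1r\qquad(r\to1).
$$
For $p\in\mathcal P_N$,
$$
\|P_N(h_Ip)\|\le r^{-N}\|(h_Ip)(r\,\cdot)\|\le r^{-N}e^{-s\Omega_I(-r)}\|p\|.
$$
Take $N=\lfloor(1-\eta)\kappa s\rfloor$ and a fixed $r$ close to $1$. Then $\|T_N(h_I)\|_{\rm op}\le e^{-cs}$ for some $c>0$. For $f\in\mathcal M_w$, formula (1) gives
$$
\|R_If\|\le\|T_N(h_I)^*P_Nf\|+\|f-P_Nf\|\le e^{-cs}+(N+1)^{-a}.
$$

*Lower bound.* Near $t=\pi$ we have $\Omega_I(e^{it})=i\psi(t)$, with $\psi$ real and smooth. The Cauchy–Riemann equations give $|\psi'(\pi)|=\kappa$. Choose a small arc $J$ around $-1$ on which $|\psi'|\le(1+\eta)\kappa$. Choose a unit vector $\varphi\in H^2$ and $\varphi_0\in C_c^\infty(J)$ with $\|\varphi-\varphi_0\|<\eta$. A normalized Szegő kernel at a point near $-1$ will serve as $\varphi$. Set
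$$
u=e^{-(1+\eta)s\Omega_I}\varphi,\qquad N=\lceil(1+\eta)^3\kappa s\rceil .
$$
Then $1-\eta\le\|u\|\le1$. Since $(\mathrm{Id}-R_I)^2\le\lambda T_I$,
$$
\|u-R_Iu\|^2\le\lambda\|u\|_I^2\le\lambda(1+\lambda)^{-1-\eta}\to0 .
$$
One integration by parts shows that the $k$-th Fourier coefficient of $e^{-i(1+\eta)s\psi}\varphi_0$ is $O(1/k)$ for $k\ge N$, uniformly in $s$. Hence $\|u-P_Nu\|\le\eta+o(1)$. The function $f=N^{-a}P_Nu$ lies in $\mathcal M_w$, and
$$
\|R_If\|\ge N^{-a}(1-2\eta-o(1)).
$$
Letting $\eta\to0$ in both bounds proves the claim.

**Example 2** (the other extreme). Let $w_k\to0$ and $\delta=0$. For every band $E$ we have $R_E1=h_E(0)h_E$. Therefore
$$
\mathcal E(E)\ge w_0\|R_E1\|=w_0(1+\lambda)^{-\rho/2}\Big(1-\rho+\frac{\rho}{1+\lambda}\Big)^{1/2}.
$$
This bound is the infimum over all bands of measure $\rho$. Indeed, take $E_n=\{\zeta:\zeta^n\in I\}$ and split the Taylor coefficients by their residue modulo $n$. Then $R_{E_n}D$ is the direct sum of the operators $R_I\operatorname{diag}(w_{j+nk})_{k\ge0}$ for $0\le j<n$. So $\mathcal E(E_n)\le w_0\|R_I1\|+w_n$.

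For a Sobolev class, the shape of the band thus moves the error between the orders $\lambda^{-\rho/2}$ and $(\log\lambda)^{-a}$.

**Example 3** (pointwise errors). An arc need not be the worst band for the pointwise error off the band, which is the setting of [8]. Take exact data. For almost every $x\in\mathbb T\setminus E$, formula (1) gives $|f(x)-g_\lambda(x)|=|(T_{h_E}^*f)(x)|$. Hence, uniformly in $E$ and $x$ as $\lambda\to0$,
$$
\sup_{f\in\mathcal P_3,\ \|f\|\le1}|f(x)-g_\lambda(x)|^2=\sum_{n=1}^3|(P_nh_E)(x)|^2=3-\lambda\int_E|1+\bar x\zeta+\bar x^2\zeta^2|^2\,dm(\zeta)+O(\lambda^2).
$$
Among sets of measure $\rho<\frac12$, the last integral is minimized only by a sublevel set of the integrand. That set consists of two separate arcs, both away from $x$. For small $\lambda$ it therefore has a larger uniform error off the band than $I$ has.

**Example 4** (determinants and entropy). Let $N\ge2$. By Corollary 2, arcs are the only sets of measure $\rho$ that minimize any one of the following quantities.

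- $\log\det(\mathrm{Id}+\lambda T_N(\chi_E))$. This is the information about a standard complex Gaussian element of $\mathcal P_N$ obtained by observing it on $E$ in white noise of intensity $1/\lambda$.
- $\det(\mathrm{Id}-T_N(\chi_E))$. This is the probability that a Haar-distributed $N\times N$ unitary matrix has no eigenvalue in $E$.
- $-\sum_j[\nu_j\log\nu_j+(1-\nu_j)\log(1-\nu_j)]$. This is the entropy of $N$ consecutive sites in a chain of free fermions with Fermi set $E$.
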